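# A sharp spectral bound on the bandwidth of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bandwidth of a connected graph of order $n\ge2$ is shown to be at least $\frac{2n}{\pi}\arctan\sqrt{\lambda_2/\lambda_n}$, where $\lambda_2$ and $\lambda_n$ are the extreme nonzero Laplacian eigenvalues. Among simple graphs, equality holds exactly for paths. A refined form of the bound contains the estimate of Helmberg, Mohar, Poljak and Rendl, which is $n\lambda_2/\lambda_n$ up to rounding, and has a larger coefficient of $n$ whenever $\kappa=\lambda_n/\lambda_2>1+\sqrt2$. Both forms come from an extension of their three-block cut inequality to any number of blocks. A construction shows that, for large simple graphs, both forms are optimal up to a factor $1+O(\kappa^{-3/2})$ as $\kappa\to\infty$, and that the coefficient $1/\kappa$ is optimal for $1<\kappa\le2$.

**Keywords:** bandwidth, Laplacian eigenvalues, condition number, graph partition

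**Math. Subj. Class. (2020):** 05C50, 05C78, 90C35.

## 1 Introduction

The bandwidth $\sigma_\infty(G)$ of a graph $G$ of order $n$ is the least $b$ such that the vertices can be labeled $1,\dots,n$ with the labels of adjacent vertices differing by at most $b$. Helmberg, Mohar, Poljak and Rendl [8] bounded the weight of the edges between two blocks of a partition into three blocks. For connected $G$ they deduced that, up to rounding,
$$\sigma_\infty(G)\ge n/\kappa,\qquad \kappa=\lambda_n/\lambda_2 .$$
Haemers [6] obtained the same estimate by interlacing. Later work has strengthened it by semidefinite programming, see e.g. [4, 12, 13]. These relaxations have to be solved anew for each graph.

For large $\kappa$, the order $n/\sqrt\kappa$ can already be extracted from the 2-sum bound of Juvan and Mohar [10], or from the Chebyshev polynomial bound of van Dam and Haemers [3]. The latter gives the constant $0.582\ldots$ (see Section 5.1). Here we determine the best constant, which is $2/\pi=0.636\ldots$, together with the next term. If $\beta(\kappa)$ denotes the least asymptotic value of $\sigma_\infty(G)/n$ over connected simple graphs with $\lambda_n/\lambda_2\le\kappa$, we prove
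$$\beta(\kappa)=\frac2\pi\arctan\frac1{\sqrt\kappa}+\Theta(\kappa^{-2})\qquad(\kappa\to\infty).$$
We also determine $\beta(\kappa)$ for $1<\kappa\le2$. Its exact value for $\kappa>2$ is left open.

Section 2 extends the cut inequality [8, Theorem 1] to any number of blocks. In Section 3 we derive two bandwidth bounds from it: Theorem 5, which contains [8, Theorem 8], and the arctangent bound of Theorem 6. Section 4 constructs graphs that nearly attain these bounds. Comparisons and examples are collected in Section 5.

## 2 The tools

All graphs are undirected and have nonnegative edge weights $a_{vv'}$; the edges are the pairs of positive weight. A graph is *simple* if all weights are 0 or 1. The Laplacian matrix $L$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$, and $u$ is the all-ones vector. For disjoint vertex sets $S,T$, let $\operatorname{cut}(S,T)$ be the total weight of the edges between them.

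Let $k\ge2$, and let $m=(m_0,\dots,m_k)$ be positive integers with sum $n$. We associate with $m$ two symmetric matrices of order $k$. The matrix $D$ is diagonal, the matrix $C$ is tridiagonal with zero diagonal, and
$$D_{ii}=\frac1{m_{i-1}}+\frac1{m_i}\quad(1\le i\le k),\qquad C_{i,i+1}=\frac1{m_i}\quad(1\le i<k).$$
The matrix $D^{-1}C$ is nonnegative, irreducible, and similar to a symmetric matrix. Let $\rho=\rho(m)>0$ be its Perron eigenvalue, so that its spectrum lies in $[-\rho,\rho]$. Let $\delta$ be the positive vector with
$$C\delta=\rho D\delta,\qquad \delta^tD\delta=1,$$
and put $h=D\delta$. For $0\le i<j\le k$ define
$$c_{ij}=4\Big(\sum_{\substack{i<r\le j\\ r\text{ even}}}h_r\Big)\Big(\sum_{\substack{i<r\le j\\ r\text{ odd}}}h_r\Big).$$
These numbers depend only on $m$. They vanish for $j=i+1$ and are positive otherwise.

**Theorem 1** *We have $\rho<1$. If $G$ is a graph of order $n$ and $(S_0,\dots,S_k)$ is a partition of $V(G)$ with $|S_i|=m_i$, then*
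$$\sum_{j\ge i+2}c_{ij}\operatorname{cut}(S_i,S_j)\ \ge\ \frac{\lambda_2}{1-\rho}-\frac{\lambda_n}{1+\rho}. \tag{1}$$

The proof compares a monotone test vector with one whose increments have the same sizes but alternating signs. This device is not new. It is close to the argument of Forsythe and Straus [5] on best conditioned matrices. The case $m=(1,\dots,1)$ for weighted paths is in essence the solution of the fastest mixing problem on a path [1, 9]. Paired test vectors on distance layers are used in [11] to bound $\lambda_2/\lambda_n$ for regular graphs.

We first parametrize the vectors that are constant on the blocks. For $g\in\mathbb R^k$ put $g_0=g_{k+1}=0$, and let $x(g)\in\mathbb R^n$ take the value
$$x_i=\frac{g_i-g_{i+1}}{m_i}$$
on $S_i$, for $0\le i\le k$.

**Lemma 2** *The map $g\mapsto x(g)$ is a linear bijection onto the space of vectors that are constant on each block and orthogonal to $u$. Moreover,*
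$$x_i-x_{i-1}=((D-C)g)_i\quad(1\le i\le k),\qquad \|x(g)\|^2=g^t(D-C)g .$$

**Proof.** The sum $\sum_i m_ix_i$ telescopes to $0$. If $x(g)=0$, then all $g_i$ equal $g_0=0$. Both spaces have dimension $k$, so the map is a bijection. The first identity follows by substitution. For the second, summation by parts gives
$$\sum_{i=0}^k m_ix_i^2=\sum_{i=0}^k x_i(g_i-g_{i+1})=\sum_{i=1}^k g_i(x_i-x_{i-1}).\qquad\Box$$

**Proof of Theorem 1.** By Lemma 2, $1-\rho=\|x(\delta)\|^2>0$. The vector $\delta'$ with $\delta'_i=(-1)^i\delta_i$ satisfies $C\delta'=-\rho D\delta'$. Put
$$y=\frac{x(\delta)}{1-\rho},\qquad z=\frac{x(\delta')}{1+\rho},$$
and write $y_i,z_i$ for their values on $S_i$. Lemma 2 shows that $y,z\perp u$ and that
$$y_i-y_{i-1}=h_i,\qquad z_i-z_{i-1}=(-1)^ih_i,\qquad \|y\|^2=\frac1{1-\rho},\qquad \|z\|^2=\frac1{1+\rho}.$$
Hence $(y_j-y_i)^2-(z_j-z_i)^2=c_{ij}$ for $i<j$. The left side of (1) therefore equals $y^tLy-z^tLz$, which is at least $\lambda_2\|y\|^2-\lambda_n\|z\|^2$. □

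For $k=2$, put $P=\sqrt{m_0m_2}$ and $Q=\sqrt{(n-m_0)(n-m_2)}$. Then $\rho=P/Q$, $c_{02}=2Q/(m_1P)$ and $Q^2-P^2=nm_1$. So (1) becomes
$$\operatorname{cut}(S_0,S_2)\ge\frac P{2n}\big[(P+Q)\lambda_2+(P-Q)\lambda_n\big],$$
which is [8, Theorem 1].

For general $k$ we have $c_{ij}\le c_{0k}$. Dividing (1) by $c_{0k}$ thus bounds the total weight of the edges between nonconsecutive blocks, a quantity that Rendl, Sotirov and Truden [13] bound by semidefinite programming. We need the case in which this weight is zero.

**Corollary 3** *If $G$ is connected and no edge joins two nonconsecutive blocks, then*
$$\rho(m)\le\frac{\lambda_n-\lambda_2}{\lambda_n+\lambda_2}.$$

When the inner blocks have equal size, $\rho$ can be computed. For real $s,t>0$ and an integer $\ell\ge1$ define
$$\Phi_{s,\ell,t}(\omega)=\arctan(s\tan\omega)+\ell\omega+\arctan(t\tan\omega),\qquad 0<\omega<\pi/2 .$$
This function increases strictly from $0$ to $\pi+\ell\pi/2$, so it takes the value $\pi$ exactly once.

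**Lemma 4** *Let $m=(p,b,\dots,b,q)$, with $\ell\ge1$ inner entries equal to $b$. Then $\rho(m)=\cos\omega$, where $\Phi_{p/b,\ell,q/b}(\omega)=\pi$.*

**Proof.** Here $k=\ell+1$ and $bD=\operatorname{diag}(1+b/p,2,\dots,2,1+b/q)$, and $bC$ is the adjacency matrix of a path. Let $\varphi=\arctan(\frac pb\tan\omega)$ and $\psi=\arctan(\frac qb\tan\omega)$, and put
$$g_i=\sin(\varphi+(i-1)\omega),\qquad 1\le i\le k .$$
The angles run from $\varphi$ to $\pi-\psi$, so $g$ is positive. For $1<i<k$ we have $g_{i-1}+g_{i+1}=2g_i\cos\omega$. Moreover,
$$g_2=\sin\varphi\cos\omega\Big(1+\frac{\tan\omega}{\tan\varphi}\Big)=\Big(1+\frac bp\Big)g_1\cos\omega .$$
Since $g_k=\sin\psi$ and $g_{k-1}=\sin(\psi+\omega)$, the same computation gives $g_{k-1}=(1+b/q)g_k\cos\omega$. Thus $Cg=(\cos\omega)Dg$. A positive eigenvector belongs to the Perron eigenvalue. □

## 3 Bounding the bandwidth

For $\kappa>1$ let $\theta=\theta(\kappa)\in(0,\pi/2)$ be given by
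$$\theta=2\arctan\frac1{\sqrt\kappa},\qquad\text{equivalently}\qquad\cos\theta=\frac{\kappa-1}{\kappa+1}.$$
For integers $\ell$ with $1\le\ell<\pi/\theta$ put
$$N_\ell(\kappa)=\ell+2\cot\theta\cot\frac{\ell\theta}2,\qquad N(\kappa)=\min_\ell N_\ell(\kappa).$$
In their respective ranges, the first four of these functions are
$$N_1=\kappa,\qquad N_2=\frac{(\kappa+1)^2}{2\kappa},\qquad N_3=\frac{\kappa(\kappa+5)}{3\kappa-1},\qquad N_4=\frac{\kappa^2+10\kappa+1}{4\kappa}.$$

**Theorem 5** *Let $G$ be a connected graph of order $n\ge2$, and let $\kappa>1$ satisfy $\lambda_n\le\kappa\lambda_2$. Let $b\ge\sigma_\infty(G)$ be an integer.*

*(a) If $n=p+\ell b+q$ with positive integers $p,\ell,q$, then $\Phi_{p/b,\ell,q/b}(\theta)\le\pi$.*

*(b) For $1\le\ell<\pi/\theta$ we have $bN_\ell(\kappa)\ge n-1$. If $n-\ell b$ is even, then $bN_\ell(\kappa)\ge n$. In particular,*
$$\sigma_\infty(G)\ge\frac{n-1}{N(\kappa)}. \tag{2}$$

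**Proof.** (a) Split an optimal labeling into intervals of sizes $p,b,\dots,b,q$. Labels in nonconsecutive intervals differ by more than $b$, so Corollary 3 applies. With $\omega$ as in Lemma 4, it gives $\cos\omega\le\cos\theta$. Hence $\theta\le\omega$, and the claim follows because $\Phi$ is increasing.

(b) Let $p=\lfloor(n-\ell b)/2\rfloor$. Then $\ell b+2p$ equals $n$ or $n-1$, according as $n-\ell b$ is even or odd. It therefore suffices to prove
$$p\le b\cot\theta\cot(\ell\theta/2).$$
The right side is positive, so we may assume $p\ge1$. Part (a), with $q=n-\ell b-p\ge p$, gives $\arctan(\frac pb\tan\theta)\le(\pi-\ell\theta)/2$. Taking tangents finishes the proof. □

To recover [8, Theorem 8], suppose $\kappa=\lambda_n/\lambda_2>1$, and let $\alpha$ be the largest integer below $n/\kappa$. The case $\ell=1$ says that every $b\ge\sigma_\infty(G)$ with $n-b$ even exceeds $\alpha$. So $\sigma_\infty(G)\ge\alpha+1$ if $n-\alpha$ is even, and $\sigma_\infty(G)\ge\alpha$ otherwise. On the other hand, $N_2<N_1$ as soon as $\kappa>1+\sqrt2$.

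The next bound needs neither a choice of $\ell$ nor a parity correction.

**Theorem 6** *Every connected graph $G$ of order $n\ge2$ satisfies*
$$\sigma_\infty(G)\ge\frac{2n}\pi\arctan\sqrt{\frac{\lambda_2}{\lambda_n}}. \tag{3}$$
*If $G$ is simple, equality holds if and only if $G$ is a path.*

**Proof.** Put $b=\sigma_\infty(G)$. If $\lambda_2=\lambda_n$, then $L=\lambda_2(I-uu^t/n)$. In that case all pairs are adjacent and $b=n-1\ge n/2$, with equality only for $n=2$.

Now let $\kappa=\lambda_n/\lambda_2>1$. We have to show $n\theta\le\pi b$. Since $\theta<\pi/2$, this holds strictly if $n\le2b$. Otherwise write $n=1+\ell b+q$ with $\ell\ge1$ and $1\le q\le b$. The function $s\mapsto\arctan(s\tan\theta)$ is strictly concave on $[0,1]$, with values $0$ and $\theta$ at the endpoints. Therefore
$$\arctan(s\tan\theta)\ge s\theta\qquad(0\le s\le1), \tag{4}$$
with strict inequality for $0<s<1$. By Theorem 5(a),
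$$\frac{n\theta}b=\frac\theta b+\ell\theta+\frac{q\theta}b\le\Phi_{1/b,\ell,q/b}(\theta)\le\pi .$$
The first inequality is strict if $b\ge2$. So equality in (3) forces $b=1$, and then $G$ is a path.

Conversely, the simple path has Laplacian eigenvalues $4\sin^2\frac{\pi j}{2n}$ for $0\le j<n$. Thus $\lambda_2/\lambda_n=\tan^2\frac\pi{2n}$, and both sides of (3) equal 1. □

No such gain in order is possible for vertex separators. The joins in [8, Section 4] have balanced separators of size exactly $n/\kappa$.

## 4 Tightness of the bounds

Paths attain (3), but each of them has its own value of $\kappa$. We now fix $\kappa>1$ and let the order grow. Define
$$\beta(\kappa)=\liminf_{n\to\infty}\ \min\Big\{\frac{\sigma_\infty(G)}n:\ G\text{ simple and connected of order }n,\ \lambda_n\le\kappa\lambda_2\Big\}.$$
By (2), $\beta(\kappa)\ge1/N(\kappa)$.

**Theorem 7** *(a) $\beta(\kappa)=1/\kappa$ for $1<\kappa\le2$, and $\beta(\kappa)>1/\kappa$ for $\kappa>1+\sqrt2$.*

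*(b) There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $\kappa$,*
$$\frac2\pi\arctan\frac1{\sqrt\kappa}+\frac{c_1}{\kappa^2}\ \le\ \frac1{N(\kappa)}\ \le\ \beta(\kappa)\ \le\ \frac2\pi\arctan\frac1{\sqrt\kappa}+\frac{c_2}{\kappa^2}.$$

We first construct weighted graphs and then replace them by simple ones. Fix an integer $\ell\ge1$ and a rational $s\in(0,\frac12]$. Let $\omega$ solve $\Phi_{s,\ell,s}(\omega)=\pi$, and put
$$\rho=\cos\omega,\qquad w=\frac s{1+s},\qquad \eta=\begin{cases}w,&\ell=1,\\ \cos\frac\pi{\ell+2},&\ell\ge2,\end{cases}\qquad K(\ell,s)=\frac{1+2\eta-\rho}{1-\rho}.$$
For $\ell=1$, Lemma 4 and the formula $\rho=P/Q$ give $\rho=w$. Hence $\eta=\rho$ and $K(1,s)=1+2s$. For $\ell\ge2$ we have $\pi=\Phi_{s,\ell,s}(\omega)\le(\ell+2)\omega$. Thus $\varepsilon:=\eta-\rho\ge0$ in both cases.

**Lemma 8** *Let $b$ be a positive integer such that $p=sb$ is an integer. There is a connected weighted graph $H$ of order $n=\ell b+2p$ with $\sigma_\infty(H)\le b$ and $\lambda_n/\lambda_2\le K(\ell,s)$.*

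**Proof.** Split $\{1,\dots,n\}$ into intervals $S_0,\dots,S_{\ell+1}$ of sizes $m=(p,b,\dots,b,p)$. By Lemma 4, $\rho(m)=\rho$. We introduce three kinds of edges.

(i) Join $v$ to $v+b$, for $1\le v\le n-b$. The weight is $w$ if one end lies in $S_0\cup S_{\ell+1}$, and $\frac12$ otherwise.

(ii) Join every vertex of $S_0$ to each of the first $b-p$ vertices of $S_1$. Join every vertex of $S_{\ell+1}$ to each of the last $b-p$ vertices of $S_\ell$. All these edges have weight $w/p$.

The edges so far join consecutive blocks. Each vertex of $S_0$ sends total weight $wb/p=1-w$ to $S_1$, and each vertex of $S_1$ sends weight $w$ to $S_0$. The same holds at the other end. Between consecutive inner blocks, each vertex sends weight $\frac12$. So all vertices of $S_i$ have the same weighted degree $d_i$, and $d_i\le1$ because $w\le\frac13$. Also, $\operatorname{cut}(S_{i-1},S_i)=1/D_{ii}$ for $1\le i\le\ell+1$.

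(iii) Join all pairs inside $S_i$ with weight $(1+\varepsilon-d_i)/m_i\ge0$.

Every edge has length at most $b$. The partition is equitable, so the space $U$ of vectors constant on each block is invariant under $L$, and so is $U^\perp$.

Consider first $x=x(g)\in U\cap u^\perp$. Put $\gamma_i=(x_i-x_{i-1})/D_{ii}$ for $1\le i\le\ell+1$, and $\gamma_0=\gamma_{\ell+2}=0$. The value of $Lx$ on $S_i$ is $(\gamma_i-\gamma_{i+1})/m_i$. By Lemma 2 this means
$$Lx(g)=x\big((I-D^{-1}C)g\big).$$
Hence the eigenvalues of $L$ on $U\cap u^\perp$ lie in $[1-\rho,1+\rho]$.

Now let $x\in U^\perp$, so that $x$ sums to zero on every block. Let $A_1$ and $A_2$ be the weighted adjacency matrices of the edges (i) and (ii). We have $x^tA_2x=0$, since $x$ sums to zero on $S_0$ and on $S_{\ell+1}$. The Laplacian of the edges (iii) multiplies the part of $x$ on $S_i$ by $1+\varepsilon-d_i$. Consequently
$$x^tLx=(1+\varepsilon)\|x\|^2-x^tA_1x .$$
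The edges (i) form disjoint paths, one for each residue class modulo $b$. Since $n\le(\ell+1)b$, each path has at most $\ell+1$ vertices. All weights are at most $\frac12$, and for $\ell=1$ they all equal $w$. It follows that $\|A_1\|\le\eta$. So the eigenvalues on $U^\perp$ lie in
$$[1+\varepsilon-\eta,\ 1+\varepsilon+\eta]=[1-\rho,\ 1+2\eta-\rho].$$
Altogether $\lambda_2\ge1-\rho>0$ and $\lambda_n\le1+2\eta-\rho$. □

The passage to simple graphs is a standard random blow-up.

**Lemma 9** *Let $H$ be a connected weighted graph of order $n\ge2$ with $\sigma_\infty(H)\le b$ and $\lambda_n/\lambda_2<\kappa$. Then $\beta(\kappa)\le(b+1)/n$.*

**Proof.** Scale the weights so that $a_{vv'}\le1$ for all pairs and $\lambda_2/n\le1$. Replace each vertex $v$ by a class $V_v$ of $M$ vertices. Independently, join each pair in $V_v\times V_{v'}$ with probability $a_{vv'}$ for $v\ne v'$, and each pair inside a class with probability $\lambda_2/n$. Listing the classes in an optimal order for $H$ shows that the resulting simple graph $G$ has $\sigma_\infty(G)\le(b+1)M$.

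On vectors constant on the classes, $\mathbb EL(G)$ acts as $ML(H)$. On vectors supported in $V_v$ with sum zero, it acts as the scalar $M(L(H)_{vv}+\lambda_2/n)$. Both $L(H)-\lambda_2(I-uu^t/n)$ and $\lambda_n(I-uu^t/n)-L(H)$ are positive semidefinite. Their diagonal entries show that
$$\lambda_2\le L(H)_{vv}+\lambda_2/n\le\lambda_n .$$
Hence the spectrum of $\mathbb EL(G)$ on $u^\perp$ lies in $[M\lambda_2,M\lambda_n]$.

Let $M\to\infty$, and let $A$ be the adjacency matrix of $G$. By Hoeffding's inequality, with probability tending to 1 all degrees are within $o(M)$ of their means. Furthermore $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(M^3)$. Indeed, a closed walk of length four contributes only if it uses each of its edges at least twice, and it then visits at most three vertices. By Markov's inequality, $\|A-\mathbb EA\|=o(M)$ with probability tending to 1.

So for every large $M$ there is an outcome with $\|L(G)-\mathbb EL(G)\|=o(M)$. This graph is connected, has order $nM$, and the ratio of its extreme nonzero Laplacian eigenvalues is below $\kappa$. □

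**Proof of Theorem 7.** Combining Lemmas 8 and 9 and letting $b\to\infty$, we obtain
$$K(\ell,s)<\kappa\quad\Longrightarrow\quad\beta(\kappa)\le\frac1{\ell+2s}. \tag{5}$$

(a) Let $1<\kappa\le2$. Apply (5) with $\ell=1$ and rational $s$ increasing to $(\kappa-1)/2$. This gives $\beta(\kappa)\le1/\kappa$. The remaining assertions follow from $\beta\ge1/N_1$ and $\beta\ge1/N_2$.

(b) Note that $\theta/\pi=\frac2\pi\arctan\kappa^{-1/2}$, and that $\theta^4\sim16\kappa^{-2}$ as $\kappa\to\infty$.

For the lower bound, choose $\ell$ such that $t=(\pi-\ell\theta)/(2\theta)$ lies in $[\frac14,\frac34]$. This is possible because consecutive values of $\ell$ change $t$ by $\frac12$. Then $1\le\ell<\pi/\theta$, and
$$N_\ell=\frac\pi\theta-2t+\frac{2\tan t\theta}{\tan\theta}=\frac\pi\theta-\frac23\,t(1-t^2)\theta^2+O(\theta^4).$$
Since $t(1-t^2)\ge\frac{15}{64}$, the difference $1/N_\ell-\theta/\pi$ is at least a positive constant times $\theta^4$ for small $\theta$.

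For the upper bound, let $\nu$ be a large rational number. Write $\nu=\ell+2s$ with $\ell=\lceil\nu\rceil-1$, so that $0<s\le\frac12$. By (4) and the inequality $\arctan x\le x$, the corresponding angle $\omega$ satisfies
$$\nu\omega\le\pi\le\ell\omega+2s\tan\omega\le\nu\omega+(\tan\omega-\omega).$$
Hence $\omega\le\pi/\nu$ and $\omega=\pi/\nu-O(\nu^{-4})$. Also,
$$0\le\eta-\rho\le\cos\frac\pi{\nu+2}-\cos\frac\pi\nu=O(\nu^{-3}).$$
It follows that
$$K(\ell,s)=\cot^2\frac\omega2\,\Big(1+\frac{2(\eta-\rho)}{1+\rho}\Big)=\cot^2\frac\pi{2\nu}\,\big(1+O(\nu^{-3})\big).$$
So there is an absolute constant $c>0$ such that, for all large rational $\nu$,
$$2\arctan K(\ell,s)^{-1/2}\ge\frac\pi\nu-\frac c{\nu^4}.$$

Given a small $\theta$, choose a rational $\nu$ with $\theta+c\theta^4\le\pi/\nu\le\theta+2c\theta^4$. Then $1/\nu<\theta$, so $2\arctan K(\ell,s)^{-1/2}>\theta$. This says that $K(\ell,s)<\kappa$. By (5),
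$$\beta(\kappa)\le\frac1\nu\le\frac\theta\pi+\frac{2c}\pi\,\theta^4 .\qquad\Box$$

## 5 Performance of the bounds

### 5.1 Earlier estimates

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put $T=T_\ell(\frac{\kappa+1}{\kappa-1})$, where $\kappa=\lambda_n/\lambda_2>1$. Van Dam and Haemers [3] (see also [2]) proved that vertex sets $X,Y$ at distance greater than $\ell$ satisfy
$$\frac{|X||Y|}{(n-|X|)(n-|Y|)}\le\frac1{T^2}.$$
Applied to the two ends of a labeling, this gives, up to rounding,
$$\sigma_\infty(G)\ge\frac n\ell\cdot\frac{T-1}{T+1}.$$
For $\ell=1,2$ the right side is $n/N_\ell$, so the case $\ell=2$ of Theorem 5(b) is implicit in their work. As $\kappa\to\infty$, however, the best choice of $\ell$ yields only the constant $\max_{x>0}(\tanh^2x)/x=0.582\ldots$ in front of $n/\sqrt\kappa$.

For a simple graph of average degree $\bar d$, the 2-sum bound of [10] implies $\sigma_\infty^2\ge\lambda_2(n^2-1)/(6\bar d)$. If the graph is regular, then $\lambda_n\le2\bar d$, and this lower bound on $\sigma_\infty$ is at most $n/\sqrt{3\kappa}$. That value is below $n/\kappa$ for $\kappa<3$, and below the bound (3) for $\kappa>3$. For very irregular graphs, such as large stars, the 2-sum bound can be the better one.

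Finally, the coefficients $c_{ij}$ for the sizes $(p,b,\dots,b,q)$ form a matrix that vanishes on the band of width $b$. They are therefore an explicit feasible point of the convex program in [8, Theorem 9]. We do not claim to dominate that program, or the semidefinite relaxations of [4, 13], on individual graphs. These use more information than $n$ and $\kappa$.

### 5.2 The bandwidth of $Q_d$

The $d$-dimensional cube has $n=2^d$ and $\kappa=d$. By Harper's theorem [7], its bandwidth is $\sum_{j<d}\binom j{\lfloor j/2\rfloor}\sim\sqrt{2/\pi}\;2^d/\sqrt d$. The bound $n/\kappa$ misses this value by a factor of order $\sqrt d$. The ratio of (3) to the true value tends to $\sqrt{2/\pi}=0.797\ldots$. Table 1 lists some small cases.

| $d$ | $n/\kappa$ | $\ell$ | $\lceil(n-1)/N_\ell\rceil$ | $\sigma_\infty(Q_d)$ |
|---|---|---|---|---|
| 4 | 4.0 | 2 | 5 | 7 |
| 5 | 6.4 | 3 | 9 | 13 |
| 6 | 10.7 | 3 | 17 | 23 |
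| 7 | 18.3 | 3 | 31 | 43 |
| 8 | 32.0 | 3 | 57 | 78 |
| 9 | 56.9 | 4 | 107 | 148 |
| 10 | 102.4 | 4 | 204 | 274 |

Table 1: Lower bounds on the bandwidth of $Q_d$

### 5.3 The bandwidth of Ramanujan graphs

**Corollary 10** *Let $G$ be a connected simple $d$-regular graph of order $n$, with $d\ge3$. If all adjacency eigenvalues other than $d$ have absolute value at most $2\sqrt{d-1}$, then*
$$\sigma_\infty(G)\ge\frac n\pi\arcsin\frac{d-2}d .$$

**Proof.** We have $\lambda_n/\lambda_2\le\kappa:=(d+2\sqrt{d-1})/(d-2\sqrt{d-1})$. For this $\kappa$ we get $\cos\theta=2\sqrt{d-1}/d$, and hence $\sin\theta=(d-2)/d$. Now apply Theorem 6. □

For $d=3$ and $d=4$ the coefficients of $n$ are $0.108\ldots$ and $1/6$. Under the same hypothesis, the bound $n/\kappa$ gives $0.029\ldots$ and $0.071\ldots$.
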